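# On the Refinement Theorem for Hierarchical Diameter-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Kenyon-Mathieu proved that the offline hierarchical clustering of Dasgupta and Long refines the online one of Charikar, Chekuri, Feder and Motwani when both algorithms take the points in farthest-first order. We give a simpler proof, which examines a single depth of the online tree. It needs no auxiliary tree, no invariants and no induction, and it treats the deterministic and randomized algorithms together. We also give a short proof of the same authors' theorem on the online hierarchical supplier problem, with ratios $11$ and $3+2e$ in place of $17$ and $1+4e$.

## 1 Introduction

A clustering divides a data set into groups of similar points. When the right number of groups is unknown, one asks for a *hierarchical clustering*: for each $k$, a partition into at most $k$ clusters, where clusters can only split as $k$ grows. In the diameter-clustering problem the points lie in a metric space, and a partition costs the largest diameter of its clusters. An algorithm is $\alpha$-competitive if, for every input and every $k$, its (expected) cost is at most $\alpha$ times that of the best partition into $k$ clusters.

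The *farthest algorithm* of Dasgupta and Long [4] works offline and builds on the farthest-first traversal of Gonzalez [6]. The *tree-doubling algorithm* of Charikar, Chekuri, Feder and Motwani [2] works online. Each is $8$-competitive and has a $2e$-competitive randomized variant. Without a bound on running time, the best deterministic ratio is $3+2\sqrt2$, as shown by Arutyunova and Röglin [1].

The main theorem of Das and Kenyon-Mathieu [3] explains why the two algorithms have the same guarantees. Write $F(k)$ and $D(k)$ for the $k$-clusterings of the farthest and tree-doubling algorithms. The first has exactly $k$ clusters, while the second may have fewer.

**Definition 1.** *A partition* refines *another if each of its parts lies inside a part of the other.*

**Theorem 1. (Refinement [3])** *Suppose that the farthest algorithm begins with two points whose distance is the diameter of the input, and that its labeling order is the arrival order for the tree-doubling algorithm. In the randomized case, suppose that the algorithms share their random value $r$.*

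*Then $F(k)$ refines $D(k)$ for every $k$, in both the deterministic and the randomized case. More precisely, $D(k)=F(m)$, where $m\le k$ is the number of clusters of $D(k)$.*

As in [3, Section 3.1], the two algorithms are understood to choose among candidate parents in the same way. We state this convention in Section 2 and show in Section 3.2 that it cannot be dropped.

The proof in [3], the only earlier one we know, converts the tree of the farthest algorithm into an auxiliary tree. It proves a close-parent property for that tree, using a distance bound imported from [4], and then verifies that the tree obeys the online insertion rule. It next matches the clusters when their numbers agree and deduces the remaining cases. The randomized version substitutes a second set of inequalities.

We instead fix one depth of the actual online tree and ask which points it holds. They are the points labeled up to the moment when the balls of that depth's radius around them first cover the input. Each of the two inclusions follows directly from the insertion rule, whatever has happened at other depths. The two algorithms therefore select each parent from the same set, and the theorem follows. The proof uses no earlier result, and not even the triangle inequality.

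The correspondence between the two trees is due to [3], and the first case of our Lemma 1 is an estimate that also appears in their Lemma 2. That prefixes of the farthest-first order are both separated and covering is classical [6, 4]; see [5] for an account in terms of nets. Har-Peled and Mendel [7] use such prefixes to build net-trees, and Schmidt and Sohler [9] obtain hierarchical clusterings from nested nets. Our contribution is the direct route to the theorem.

The same paper [3] also studies the *online hierarchical supplier problem*. Suppliers and customers lie in a metric space; the suppliers are known, and the customers arrive one by one. For every $k$ we must keep at most $k$ suppliers open and assign each customer to one of them. The cost is the largest assignment distance, and $\mathrm{OPT}_k$ denotes its minimum for the current customers. Passing from $k$ to $k-1$ may only close suppliers, each of which hands all its customers to a single remaining supplier. An arrival may open a supplier for the new customer and cause closings of the same kind. The ratios proved in [3] are $17$ and, with randomization, $1+4e$. Placing customers rather than suppliers in the tree gives a short proof of a stronger statement.

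**Theorem 2. (Online hierarchical supplier)** *The online hierarchical supplier problem has a deterministic algorithm of ratio $11$ and a randomized algorithm of ratio $3+2e<8.44$.*

The proofs of the two theorems are independent.

## 2 Review of the two algorithms

We follow the formulations in [3]. The input consists of $n\ge2$ distinct points with metric $d$ and diameter $\Delta$. For $t=0,1,2,\dots$, put

$$R_t=\Delta/2^t\quad\text{(deterministic)},\qquad R_t=\Delta e^{r-t}\quad\text{(randomized)},$$

where $r$ is uniform in $[0,1]$. In both cases $R_0\ge\Delta$, and $R_t$ decreases to $0$.

### 2.1 The Farthest Algorithm from [4]

**Labels.** Some point is labeled $1$. For $i\ge2$, label $i$ goes to a point farthest from $\{1,\dots,i-1\}$. Its distance from that set is

$$d_i=\max_x\, d(x,\{1,\dots,i-1\}).\tag{1}$$

We put $d_1=\infty$ and refer to points by their labels.

**Levels.** Point $1$ has level $0$. For $i\ge2$, the level of $i$ is $\lfloor\log_2(d_2/d_i)\rfloor+1$ in the deterministic algorithm and $\lfloor\ln(d_2/d_i)+r\rfloor+1$ in the randomized one. For an integer $t$, the inequality $\lfloor y\rfloor+1\le t$ means $y<t$. So when $d_2=\Delta$, both definitions read

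$$\operatorname{level}(i)\le t\iff d_i>R_t.\tag{2}$$

**Clusters.** The parent $\pi'(i)$ of a point $i\ge2$ is the closest point of smaller level. The edges $(i,\pi'(i))$ form a tree $\Pi'$. The clusters of $F(k)$ are the components left when these edges are deleted for $2\le i\le k$.

### 2.2 The Tree-Doubling Algorithm from [2]

This algorithm grows an infinite tree $T^+$. Each point is represented by a downward path of copies of itself, one at every depth from its starting depth on. The first point starts at depth $0$.

**(Insertion rule)** *Call depth $t$* admissible *for an arriving point $p$ if it holds a point within distance $R_t$ of $p$. For the largest admissible $t$, start the path of $p$ at depth $t+1$ and attach it to such a point at depth $t$.*

The rule is well defined, since depth $0$ is always admissible and large depths are not. When several points at depth $t$ qualify, we take the closest. Both algorithms resolve equal distances by the same fixed order on the points.

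**Clusters.** To *cut at depth $t$* is to delete all nodes of smaller depth. Each remaining subtree gives one cluster, consisting of the points that occur in it. The clustering $D(k)$ is the cut at the largest depth with at most $k$ nodes. For $k=n$, use any depth that holds all the points.

## 3 Proof of the Refinement Theorem

### 3.1 Proof of the Deterministic and Randomized Versions

For $t\ge0$, let $m_t$ be the least $m$ such that every input point is within distance $R_t$ of $\{1,\dots,m\}$. By (1), the inequality $d_i>R_t$ says that $\{1,\dots,i-1\}$ does not yet have this property. Together with (2), this gives

$$i\le m_t\iff d_i>R_t\iff\operatorname{level}(i)\le t.\tag{3}$$

**Lemma 1.** *The points at depth $t$ of $T^+$ are exactly $1,\dots,m_t$.*

*Proof.* Point $1$ is at every depth. If $1<i\le m_t$, then all earlier points are farther than $R_t$ from $i$. So no depth $\ge t$ is admissible for $i$, and $i$ starts at depth at most $t$.

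If $i>m_t$, then by the first case $1,\dots,m_t$ are already at depth $t$ when $i$ arrives. One of them is within $R_t$ of $i$, so depth $t$ is admissible, and $i$ starts at depth greater than $t$. □

*Proof of Theorem 1.* By Lemma 1 and (3), a point $i\ge2$ starts at depth $\operatorname{level}(i)$. The depth just above holds exactly the points of smaller level, all of which arrived before $i$. Both algorithms choose the closest of these as the parent, so the path of $i$ is attached to a copy of $\pi'(i)$.

Cutting at depth $t$ keeps the remaining copies of each point connected. It deletes the edge attaching $i$ to $\pi'(i)$ exactly when $\operatorname{level}(i)\le t$, that is, when $i\le m_t$. The resulting clustering is therefore $F(m_t)$. Hence $D(k)=F(m)$, where $m\le k$ is the number of nodes at the depth of the cut. Finally, $F(k)$ refines $F(m)$, because it only deletes further edges of $\Pi'$. □

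### 3.2 The Role of the Assumptions

Lemma 1 holds however the insertion rule chooses among qualifying parents, but the theorem does not. Consider the real numbers $0,16,7,4$, which are in farthest-first order and have deterministic levels $0,1,2,3$. The farthest algorithm attaches $4$ to $7$, so $F(3)=\{\{0\},\{4,7\},\{16\}\}$. Since $R_2=4$, the point $0$ also qualifies as a parent of $4$ in $T^+$. Choosing it gives $D(3)=\{\{0,4\},\{7\},\{16\}\}$, which $F(3)$ does not refine. Some agreement on parents is thus necessary. Ours yields the run analyzed in [3], in which each $i$ is attached to $\pi'(i)$.

The assumption $d_2=\Delta$ serves only to give both algorithms the same radii. If the tree-doubling algorithm uses $d_2$ in place of $\Delta$, the proof works for any first point, since the whole input lies within $d_2$ of it. The proof also works for any positive radii that decrease to $0$ with $R_0\ge d_2$, provided the levels are defined by (2).

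## 4 Proof of the Online Hierarchical Supplier Theorem

We modify the algorithm of [3] using an idea from the offline $k$-supplier algorithm of Hochbaum and Shmoys [8]: select well-separated customers and open suppliers near them. The geometric sum and the random shift are as in [2, 4].

### 4.1 The Algorithm

Let $\sigma(c)$ be the supplier nearest to customer $c$, with ties resolved by a fixed order. The *leader* of $c$ is the first customer $c'$ with $\sigma(c')=\sigma(c)$. Distinct leaders have distinct nearest suppliers, and hence distinct locations.

Insert each leader into $T^+$ when it arrives. Since the diameter is not known in advance, let depths range over all integers, place the first leader at every depth, and use $R_t=2^{-t}$ or $R_t=e^{r-t}$. Sufficiently negative depths are admissible and large ones are not, so the insertion rule still applies.

While there are at most $k$ leaders, assign every $c$ to $\sigma(c)$. This is optimal, and we regard it as a cut at infinite depth. Otherwise cut at the largest depth with at most $k$ nodes. For each leader $a$ at that depth, open $\sigma(a)$ and assign to it all customers whose leader is in the cluster of $a$.

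Open suppliers correspond one-to-one to clusters. Edges of the tree never change, and decreasing $k$ or adding a customer can only move the cut upward. When the cut moves upward, a surviving root keeps its customers, and every other cluster passes whole to one surviving root. Thus the hierarchical and online requirements hold.

### 4.2 The Deterministic Analysis

Suppose that there are more than $k$ leaders. Two of them share a supplier in the optimal solution, so $\mathrm{OPT}_k>0$. Let $t$ be the largest integer with $R_t\ge2\,\mathrm{OPT}_k$.

Any two leaders at depth $t$ are more than $R_t$ apart, since otherwise the later one would have started below depth $t$. They therefore have different suppliers in the optimal solution. So depth $t$ has at most $k$ nodes, and the cut is at depth at least $t$.

Let customer $c$ have leader $c'$ and be assigned to $\sigma(a)$. Each of $d(c,\sigma(c))$, $d(\sigma(c),c')$ and $d(a,\sigma(a))$ is the distance from a customer to its nearest supplier, and so is at most $\mathrm{OPT}_k$. The tree path from $c'$ up to $a$ stays at depths $\ge t$, and an edge between depths $j+1$ and $j$ has length at most $R_j$. Hence

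$$\max_c\, d(c,\text{supplier assigned to }c)\le3\,\mathrm{OPT}_k+\sum_{j\ge t}R_j.\tag{4}$$

For the deterministic radii the sum equals $4R_{t+1}<8\,\mathrm{OPT}_k$, which gives the ratio $11$.

### 4.3 The Randomized Analysis

Fix the customer sequence. Inequality (4) holds for every $r$, and its sum is now $\frac{e}{e-1}R_t$. By the choice of $t$, we have $R_t=2e^U\,\mathrm{OPT}_k$, where $U$ is the fractional part of $r-\ln(2\,\mathrm{OPT}_k)$. Since $\mathrm{OPT}_k$ does not depend on $r$, the variable $U$ is uniform in $[0,1)$, and $E(e^U)=e-1$. The expected cost is therefore at most $(3+2e)\,\mathrm{OPT}_k$. This proves Theorem 2. □

## 5 Conclusions and open questions

When points arrive in farthest-first order, each depth of the doubling tree holds the shortest prefix that covers the input at that depth's radius. This one fact gives the refinement theorem in both its versions. The argument never refers to the cost of a cluster, so it applies equally to the radius objective.

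In the supplier bound (4), the detour from a customer to its leader contributes $2\,\mathrm{OPT}_k$. Can it be avoided while keeping one cluster per open supplier? That would give online ratios of $9$ and $1+2e$.
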